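# Derandomizing Fair Predictors for Continuous Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when exact fairness toward a continuous attribute requires a randomized predictor. With finitely many groups and atomless features it never does, by the Dvoretzky–Wald–Wolfowitz theorem. For classifiers whose probabilities are bounded away from zero, we give a necessary and sufficient condition for this theorem to extend, with risks preserved, to an arbitrary attribute. Under this condition, deterministic and randomized predictors have the same trade-off between risk and Rényi maximal correlation, including at correlation zero.

We verify the condition for features made of a signal plus independent noise. For Laplace-type noise, the signal may lie in any compact set of measure zero. For Gaussian noise, it may lie in the zero set of any hypoelliptic polynomial. In these models, under an explicit condition excluding ties, the best classifier satisfying demographic parity is unique, deterministic, and the limit of the $\chi^2$-penalized classifiers. Conversely, we give a model with Gaussian noise in which randomization lowers the best fair error from almost $1/2$ to almost $0$. All results concern the population distribution.

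## 1. Introduction

Mary et al. (2019) proposed to protect attributes such as age or income without cutting them into bins. They train a deterministic predictor $h(X)$ and control its Hirschfeld–Gebelein–Rényi maximal correlation (HGR) with the attribute $Z$ through a $\chi^2$ penalty. Both quantities vanish exactly at independence. This raises a question about the target of the method: is there an accurate deterministic predictor that is independent of $Z$, and does the penalized solution approach it?

For applications, the question is whether fairness forces a lottery between people with identical files. Randomized classifiers make the problem convex (Hardt et al., 2016; Agarwal et al., 2018), but they are often unacceptable in deployment.

Mathematically, the difficulty is the number of constraints. With finitely many groups and atomless features, Lyapunov's convexity theorem removes the randomness at no cost (Dvoretzky et al., 1951). A continuous attribute imposes a continuum of constraints, and Lyapunov's theorem can then fail. Its classical extension (Kingman & Robertson, 1968; Knowles, 1975) needs a hypothesis that is already false for a point on a circle observed with Laplace noise.

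Our first contribution is a characterization (Theorem 2.2). Call a randomized classifier *interior* if its probabilities are bounded away from zero. For bounded losses, any classifier can be made interior with arbitrarily little extra risk and no loss of fairness. We show that all interior classifiers can be derandomized exactly if and only if the feature space contains no *rigid set*, a notion defined through the conditional expectation operator that underlies HGR. No model is assumed.

Our second contribution describes the optimum. A local derivative estimate rules out rigid sets and gives the form of the best fair classifier (Theorem 3.3). We prove this estimate for two families of signal-plus-noise models, which restrict the support of the signal but not its dependence on the attribute (Theorem 4.1). In the Gaussian family, nearly optimal and exactly fair regressors can be taken infinitely differentiable (Theorem 4.3). Some restriction is necessary, since outside these families determinism can cost essentially all the accuracy (Theorem 4.4).

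Section 2 proves the characterization. Section 3 applies it to fair learning and discusses earlier work. Section 4 treats the models and the counterexamples.

## 2. Derandomization under a Continuum of Constraints

### 2.1. Overview of the Setting

Let $X$ be the features, with law $\mu$, let $Y$ be the target, and let $Z$ be the sensitive attribute. All take values in standard Borel spaces. We write $V$ for the variable whose joint law with the prediction must be preserved. For demographic parity, $\hat Y\perp Z$, take $V=Z$. For equalized odds, $\hat Y\perp Z\mid Y$, take $V=(Y,Z)$.

A *rule* with $M$ outputs is a measurable map $q=(q_1,\dots,q_M)$ from the feature space to the probability simplex. It predicts $i$ with probability $q_i(X)$, using independent randomness. It is *deterministic* if its values are almost everywhere vertices $e_i$ of the simplex. It is *interior* if there is $\eta>0$ with $q_i\ge\eta$ for all $i$.

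Write $\|\cdot\|_1$ for the norm of $L^1(\mu)$, and put
$$W=\{\,x\mapsto \mathbf E[g(V)\mid X=x] \;:\; g\text{ bounded and measurable}\,\}.$$
A bounded function $f$ is *null* if $\mathbf E[f(X)\mid V]=0$, or equivalently if $\int fw\,d\mu=0$ for all $w\in W$. Two rules give the same law of $(\hat Y,V)$ exactly when their coordinates differ by null functions.

### 2.2. Rigid Sets

**Definition 2.1.** A set $A$ with $\mu(A)>0$ is *rigid* if for every $\delta>0$ there is $R<\infty$ with the following property. For every measurable $c:A\to[-1,1]$, some $w\in W$ satisfies
$$\int_A|c-w|\,d\mu\le\delta\qquad\text{and}\qquad\|w\|_1\le R .$$

Without the bound $R$, this would say that $W$ is dense in $L^1(A)$, which is the classical obstruction to Lyapunov's theorem. Rigidity is stronger because one bound must serve for all $c$. The bound concerns $w$ on the whole space, and none is placed on $g$.

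### 2.3. The Characterization

**Theorem 2.2.** *For any joint law of $(X,V)$, the following are equivalent.*

*(a) For every interior rule $q$, with any finite number of outputs, and all $c_1,\dots,c_r\in L^1(\mu)$, there is a deterministic rule $h$ such that, for all $i$ and $l$,*
$$\mathbf E[h_i(X)\mid V]=\mathbf E[q_i(X)\mid V]\ \text{ a.s.},\qquad \int h_ic_l\,d\mu=\int q_ic_l\,d\mu. \tag{1}$$

*(b) There is no rigid set.*

*(c) For every $A$ with $\mu(A)>0$ there is $\kappa>0$ such that, for every $t>0$, some null function $f$ satisfies*
$$|f|\le1\text{ on }A,\qquad |f|\le t\text{ off }A,\qquad \int_A|f|\,d\mu\ge\kappa .$$

The second identity in (1) preserves any finite list of risks exactly.

*Proof.* **(b) ⇔ (c).** Let $\omega_t=\mathbf 1_A+t\mathbf 1_{A^c}$. The Hahn–Banach formula for the distance to a subspace of $L^1(\omega_t\mu)$ gives
$$\max\Big\{\int fc\,d\mu: f\text{ null},\ |f|\le\omega_t\Big\}=\inf_{w\in W}\int|c-w|\,\omega_t\,d\mu .$$
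Taking the supremum over $|c|\le\mathbf 1_A$, we obtain
$$\kappa_A(t):=\sup_{f\text{ null},\,|f|\le\omega_t}\int_A|f|\,d\mu=\sup_{|c|\le \mathbf 1_A}\ \inf_{w\in W}\Big(\int_A|c-w|\,d\mu+t\int_{A^c}|w|\,d\mu\Big).$$
If $A$ is rigid, then $\kappa_A(t)\le\delta+tR(\delta)$ for each $\delta$, so $\kappa_A(t)\to0$ as $t\to0$. Conversely, if $\kappa_A(t)<\delta$ for some $t$, the property in Definition 2.1 holds for this $\delta$ with $R=1+\delta+\delta/t$. Thus $A$ is rigid exactly when $\inf_{t>0}\kappa_A(t)=0$.

**(c) ⇒ (a).** First, $\mu$ is atomless. Indeed, a null function has integral zero and is constant on any atom $A$, so the bound off $A$ would force $\int_A|f|\,d\mu\le t$.

Next, after decreasing $\kappa$, the function in (c) can be taken orthogonal to any fixed list of $n$ integrable functions. To see this, split $A$ into sets $A_0,\dots,A_n$ of positive measure. Let $\kappa_j$ and $f_j$ be given by (c) for $A_j$ and $t\le1$. There are coefficients with $\max_j|a_j|=1$ such that $f=(n+1)^{-1}\sum_j a_jf_j$ satisfies the $n$ orthogonality relations. This $f$ obeys the pointwise bounds in (c), and
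$$\int_A|f|\,d\mu\ge\frac{\min_j\kappa_j-nt}{n+1}.$$
The right side is bounded below for small $t$, which suffices.

Now fix $q$ with $q_i\ge\eta$. Let $\mathcal K$ be the set of all rules $h$, deterministic or not, that satisfy (1). It is a nonempty, closed, bounded, convex subset of the Hilbert space $L^2(\mu;\mathbb R^M)$. Every such set has a strongly exposed point (Lindenstrauss, 1963). That is, there are $h\in\mathcal K$ and $b\in L^2(\mu;\mathbb R^M)$ such that
$$q^{(n)}\in\mathcal K,\quad\langle b,q^{(n)}\rangle\to\langle b,h\rangle\quad\Longrightarrow\quad q^{(n)}\to h\text{ in }L^2. \tag{2}$$

Suppose $h$ is not deterministic. Then $A=\{h_i\ge\sigma,\ h_j\ge\sigma\}$ has positive measure for some $i\neq j$ and $\sigma\in(0,1)$. Take $f_t$ as in (c), orthogonal to $c_1,\dots,c_r$ and to $b_i-b_j$. For $t\le\eta/2$, set
$$q^{(t)}=\Big(1-\frac t\eta\Big)h+\frac t\eta\,q+\frac\sigma2\,f_t\,(e_i-e_j).$$
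Before the last term is added, coordinates $i$ and $j$ are at least $\sigma/2$ on $A$ and at least $t$ everywhere. Hence $q^{(t)}$ is a rule, and it lies in $\mathcal K$. As $t\to0$ we have $\langle b,q^{(t)}\rangle\to\langle b,h\rangle$, while $\liminf\|q^{(t)}_i-h_i\|_1\ge\sigma\kappa/2$. This contradicts (2).

**(a) ⇒ (c).** We build a sum of null functions that spreads on $A$ and is pushed back toward zero elsewhere. Fix $J\ge3$ and an integer $T\ge8(J+1)^2/\mu(A)$. Put $\eta=1/T$ and $F_0=0$. Given $F_n$, let $A_n=A\cap\{|F_n|\le J-1\}$ and
$$q_n=\begin{cases}1/2&\text{on }A_n,\\ 1-\eta&\text{on }A_n^c\cap\{F_n>0\},\\ \eta&\text{on }A_n^c\cap\{F_n\le0\}.\end{cases}$$
Apply (a) to the rule $(q_n,1-q_n)$ and the function $F_n$. We obtain an indicator $h_n$ such that $f_n=h_n-q_n$ is null and $\int f_nF_n\,d\mu=0$. Set $F_{n+1}=F_n+f_n$.

On $A_n$ we have $|f_n|=1/2$. Off $A_n$, the choice of $q_n$ gives $|F_{n+1}|\le\max(|F_n|+\eta,1)$. By induction, for $n\le T$,
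$$|F_n|\le1+n\eta\le2\ \text{ off }A,\qquad|F_n|\le J+n\eta\le J+1\ \text{ on }A .$$
Orthogonality then yields
$$(J+1)^2\ge\int F_T^2\,d\mu=\sum_{n<T}\int f_n^2\,d\mu\ge\frac14\sum_{n<T}\mu(A_n).$$
So $\mu(A_n)\le\mu(A)/2$ for some $n<T$. For this $n$, the null function $f=F_n/(J+1)$ is bounded by $1$ on $A$ and by $2/(J+1)$ off $A$. Moreover $|f|\ge1/2$ on $A\setminus A_n$. Since $J$ is arbitrary, (c) holds with $\kappa=\mu(A)/4$. □

## 3. Fairness Aware Learning without Randomization

Let $\mathcal L(\hat Y)=\mathbf E\,\ell(\hat Y,Y)$, where $\ell$ is bounded. Predictions lie either in a finite set or in $[0,1]$. In the second case we assume that $\ell$ is Lipschitz in its first argument, uniformly in the second. Following Mary et al. (2019), but over all measurable predictors, consider
$$\inf\{\mathcal L(\hat Y):\mathrm{HGR}(\hat Y,Z)\le\varepsilon\}\qquad\text{and}\qquad\inf\{\mathcal L(\hat Y)+\lambda\chi^2(\hat Y,Z)\}. \tag{3}$$
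Here HGR is the supremum of the correlations between square-integrable functions of its two arguments, and $\chi^2$ is the $\chi^2$-divergence of their joint law from the product of the marginals. The equalized odds versions compute these quantities given $Y=y$, and take the essential supremum and the mean over $y$, respectively.

A *garbling* of $\hat Y$ is a function of $\hat Y$ and independent randomness. By the data processing inequality, garbling increases none of these four quantities.

### 3.1. The Pareto Front

**Corollary 3.1.** *Suppose $(X,V)$ has no rigid set. For every randomized predictor $\hat Y$ and every $\delta>0$, there are a garbling $\hat Y'$ of $\hat Y$ and a deterministic predictor $h$ such that $(h(X),V)$ has the law of $(\hat Y',V)$ and $\mathcal L(h(X))\le\mathcal L(\hat Y)+\delta$.*

*In particular, for all $\varepsilon\ge0$ and $\lambda\ge0$, the infima in (3) are the same over deterministic and randomized predictors. This applies to demographic parity when $V=Z$, and to equalized odds when $V=(Y,Z)$.*

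*Proof.* If $\hat Y$ is real-valued, round it to a fine grid. Then, with small probability, replace it by a uniformly chosen output. This garbling is an interior rule and adds at most $\delta$ to the risk. Apply Theorem 2.2 with $c_i(x)=\mathbf E[\ell(y_i,Y)\mid X=x]$, where the $y_i$ are the possible outputs. □

### 3.2. The Optimal Fair Classifier

**Definition 3.2.** The pair $(X,V)$ is *regular* if $X$ has a density on $\mathbb R^d$ and there is an open set $\Omega$, with $\mu(\Omega)=1$, on which every $w\in W$ has a smooth version satisfying
$$\sup_K|\partial^\beta w|\le C_{K,\beta}\,\|w\|_1 \tag{4}$$
for all compact $K\subset\Omega$ and all multi-indices $\beta$.

For $M$ classes, write $c_i(x)=\mathbf E[\ell(i,Y)\mid X=x]$.

**Theorem 3.3.** *A regular pair has no rigid set. If $(X,Z)$ is regular, the following also hold.*

*(i) The risk attains its minimum among rules satisfying demographic parity. There are smooth functions $w_1,\dots,w_M$ on $\Omega$ such that every minimizer predicts, almost surely, an element of*
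$$\operatorname*{argmin}_i\ \big(c_i(X)+w_i(X)\big).$$

*(ii) Suppose the $c_i$ are smooth on $\Omega$. Suppose also that some linear differential operator $L$ on $\Omega$ annihilates $W$ and satisfies $L(c_i-c_j)\ne0$ $\mu$-a.e. for all $i\ne j$. Then the minimizer $h^*$ is deterministic and unique up to null sets.*

*(iii) Under the assumptions of (ii), let $\hat Y_\lambda$ minimize $\mathcal L+\lambda\chi^2$ over all rules, up to an error that vanishes as $\lambda\to\infty$. Then $\hat Y_\lambda$ agrees with the prediction of $h^*$ with probability tending to one.*

*Proof.* A rigid set contains a compact set $K\subset\Omega$ of positive measure, and $K$ is rigid too. By (4) and the Arzelà–Ascoli theorem, each ball of $W$ is totally bounded in $L^1(K,\mu)$. Rigidity would make the unit ball of $L^\infty(K,\mu)$ totally bounded in $L^1(K,\mu)$. This is impossible: $\mu$ is atomless, so that ball contains a sequence of independent random signs.

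(i) Let $W_0=\{w\in W:\int w\,d\mu=0\}$. A rule is fair exactly when its coordinates are orthogonal to $W_0$. The set of rules is convex and weakly compact in $L^2$. So the minimum is attained, and the minimax theorem gives
$$\min_{q\text{ fair}}\int\sum_iq_ic_i\,d\mu=\sup_{w\in W_0^M}\int\min_i(c_i+w_i)\,d\mu .$$
Take a maximizing sequence $w^{(n)}$. Subtracting the average of its coordinates does not change the right side, so assume $\sum_iw_i^{(n)}=0$. Then $\min_iw_i^{(n)}\le-M^{-1}\max_i|w^{(n)}_i|$. Since the $c_i$ are bounded, the sequence is bounded in $L^1(\mu)$. By (4), a subsequence converges to some $w$ locally uniformly on $\Omega$, together with all derivatives.

For any minimizer $q$,
$$\int\Big[\sum_iq_i\,(c_i+w_i^{(n)})-\min_i(c_i+w_i^{(n)})\Big]d\mu\to0 .$$
The integrand is nonnegative, so Fatou's lemma proves (i).

(ii) Passing to the limit gives $Lw_i=0$. All derivatives of a smooth function vanish almost everywhere on its zero set. Hence $L(c_i-c_j)=0$ almost everywhere on $\{c_i+w_i=c_j+w_j\}$, and this set is $\mu$-null. The argmin in (i) is therefore almost surely a single point.

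(iii) Let $q^\lambda$ be the rule of $\hat Y_\lambda$. Comparison with $h^*$ gives $\limsup\mathcal L(q^\lambda)\le\mathcal L(h^*)$ and $\chi^2(\hat Y_\lambda,Z)\to0$. Omitting outputs of probability zero,
$$\chi^2(\hat Y_\lambda,Z)=\sum_i\frac{\operatorname{Var}\mathbf E[q_i^\lambda\mid Z]}{\mathbf E\,q_i^\lambda}\ge\sum_i\operatorname{Var}\mathbf E[q_i^\lambda\mid Z].$$
Every weak cluster point of $q^\lambda$ is thus fair and optimal, so it equals $h^*$. The probability of agreement is $\langle q^\lambda,h^*\rangle$, which tends to $\langle h^*,h^*\rangle=1$. □

### 3.3. State of the Art

For a binary attribute, Menon & Williamson (2018) describe optimal fair classifiers by instance-dependent thresholds. Theorem 3.3 gives such a description under a continuum of constraints. Cotter et al. (2019) derandomize classifiers while approximately preserving finitely many rates. Tang & Zhang (2022) show that deterministic predictors can fail to attain equalized odds, and give conditions for a given predictor to satisfy it. Theorem 2.2 is instead a condition on the distribution alone.

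Dvoretzky et al. (1951) prove exact derandomization for finitely many distributions. For infinitely many, Kingman & Robertson (1968) and Knowles (1975) show that Lyapunov's theorem holds on every measurable subset exactly when the family is *thin*: each set of positive measure supports a nonzero null function. This is condition (c) with $t=0$, and it is the closest result to ours. Section 4.1 shows that it is strictly stronger than (c).

A deterministic predictor independent of $Z$ is an ancillary statistic for the laws of $X$ given $Z$. Its existence is the subject of Fisher's (1936) problem of the Nile; see Kagan & Malinovsky (2013). Chèze & Ollivier (2026) solve that problem when the parameter acts through a single coordinate. Wijsman (1958) constructs null functions for exponential families from polynomial constraints, and the operator $P(\partial)$ in Section 4 comes from his method. Our question is whether deterministic rules can also match the risk of randomized ones.

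Several proof ideas have precedents. The implication (c) ⇒ (a) adapts Lindenstrauss's (1966) proof of Lyapunov's theorem, with strongly exposed points in place of extreme points. Bressan (2013) uses exposing functionals in a related way for differential inclusions. Almost everywhere limits of multipliers appear in Cvitanić & Karatzas (2001). Theorem 3.3 parallels best $L^1$ approximation by harmonic functions (Khavinson et al., 2000). The Appendix uses fast oscillations in the spirit of Nash (1954).

## 4. Signal-plus-Noise Models

In this section $X=S+N\in\mathbb R^d$, where the noise $N$ has density $\rho$ and is independent of $(S,V)$. When $V=Z$, the target $Y$ may depend on everything, including $N$. We write $p$ for the density of $X$ and $\varphi$ for the standard Gaussian density.

### 4.1. Two Regular Families

A nonzero polynomial $P$ is *hypoelliptic* if $P(\partial)$ has a fundamental solution that is smooth off the origin. Equivalently, the distance from $i\xi$ to the complex zero set of $P$ tends to infinity as $\xi\to\infty$ in $\mathbb R^d$ (Hörmander, 1983, §11.1). Examples are $|s|^2-1$ and, in the plane, $s_1^2-s_2$.

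**Theorem 4.1.** *The pair $(X,V)$ is regular in each of the following cases.*

*(i) The signal $S$ lies in a compact set $\Sigma$ of Lebesgue measure zero, $\rho$ is real-analytic off the origin, and $|\hat\rho(\xi)|\ge c\,e^{-C|\xi|^\alpha}$ for some $c,C>0$ and $\alpha\in(0,1)$.*

*(ii) The noise is standard Gaussian, and $P(S)=0$ almost surely for some hypoelliptic polynomial $P$.*

Case (i) includes multivariate Laplace noise, for which $\hat\rho=(1+|\xi|^2)^{-1}$, and isotropic stable noise of index $\alpha<1$. Both are Gaussian scale mixtures, hence analytic off the origin. The signal can be any Lipschitz function of fewer than $d$ bounded latent factors. Case (ii) includes every signal of unit norm.

*Proof.* For $w=\mathbf E[g(V)\mid X=\cdot\,]$ we have $pw=\rho*\nu$, where $\nu(ds)=\mathbf E[g(V);S\in ds]$. Also $\|w\|_1=\|\rho*\nu\|_{L^1(dx)}$. It suffices to bound the derivatives of $\rho*\nu$ by this norm, locally on an open set of full measure. The case $g=1$ then shows that $p$ is smooth there, and we obtain (4) on the part where $p>0$.

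(i) Let $K$ be compact and disjoint from $\Sigma$. Fix $\tau\in(1,1/\alpha)$. Choose a compactly supported cutoff $\chi$ of Gevrey order $\tau$ that equals $1$ near $\Sigma$ and vanishes near $K$. By analyticity, the functions $\psi_x(s)=\chi(s)\,\partial^\beta\rho(x-s)$ are of Gevrey order $\tau$, uniformly in $x\in K$. Hence $|\hat\psi_x(\xi)|\le C'e^{-c'|\xi|^{1/\tau}}$ (Hörmander, 1983, §1.4 and §12.7). Since $|\hat\nu|\le\|w\|_1/|\hat\rho|$, Fourier inversion gives
$$|\partial^\beta(\rho*\nu)(x)|=\Big|\int\psi_x\,d\nu\Big|\le C''\|w\|_1\int e^{-c'|\xi|^{1/\tau}+C|\xi|^\alpha}d\xi .$$
The integral is finite because $1/\tau>\alpha$.

(ii) Let $E$ be a fundamental solution that is smooth off the origin. Given $R>0$, take a smooth cutoff $\chi$ equal to $1$ for $|y|\le R+1$ and to $0$ for $|y|\ge R+2$. The commutator $D=P(\partial)\chi-\chi P(\partial)$ has coefficients supported between these radii.

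If $P(\partial)u=0$, then $\chi u=E*(Du)$. For $|x|<R$, integration by parts gives $u(x)=\int D_y^t[E(x-y)]\,u(y)\,dy$. Apply this to $u(x)=e^{s\cdot x}$, where $s$ is a real zero of $P$, and set $H_R(x,y)=\operatorname{Re}D_y^t[E(x-y)]\,\varphi(x)/\varphi(y)$. We obtain
$$\varphi(x-s)=\int H_R(x,y)\,\varphi(y-s)\,dy\qquad(|x|<R,\ P(s)=0). \tag{5}$$
The kernel $H_R$ is smooth, does not depend on $s$, and vanishes unless $R+1\le|y|\le R+2$. Integrating (5) against $\nu$ and differentiating in $x$ gives the bound. □

In Theorem 3.3(ii), one can take $Lw=(1-\Delta)(pw)$ for Laplace noise and $Lw=P(\partial)(pw/\varphi)$ in case (ii). For example, let $X=(Z,Z^2)+N$ with Gaussian noise, and use the 0–1 loss. Suppose $\mathbb P(Y=1\mid X)=\pi(X_2)$, where $\pi$ is smooth and $\pi'\neq0$ almost everywhere. With $P=s_1^2-s_2$ we get $L(1-2\pi)=2\pi'p/\varphi$. So the optimal fair classifier is unique and deterministic, whatever the law of $Z$.

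Case (ii) also covers almost every polynomial model with enough features.

**Proposition 4.2.** *Let $d\ge2k$ and $m\ge2$. For Lebesgue-almost every polynomial map $F:\mathbb R^k\to\mathbb R^d$ of degree at most $m$, the image of $F$ lies in the zero set of a hypoelliptic polynomial.*

*Proof.* Write $F=F(0)+Bv$, where $v$ lists the monomials of degrees $1$ to $m$. Since $v$ contains each $z_j$ and $z_j^2$, we have $|\operatorname{Re}v(z)|\to\infty$ as $z\to\infty$ in $\mathbb C^k$.

The set $\operatorname{Re}v(\mathbb C^k)$ is semialgebraic of dimension at most $2k$. Its set $\Gamma$ of limiting directions at infinity lies in its frontier in the ball compactification, so $\dim\Gamma\le2k-1$ (Bochnak et al., 1998, §2.8). For each unit vector $u$, the condition $Bu=0$ has codimension $d>2k-1$. Hence almost every $B$ annihilates no element of $\Gamma$.

For such $B$, $|\operatorname{Re}F(z)|\to\infty$ as $z\to\infty$. Thus $F$ is proper on $\mathbb C^k$, its image $\mathcal V$ is an algebraic variety, and $\operatorname{dist}(i\xi,\mathcal V)\to\infty$ as $\xi\to\infty$.

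By a theorem of Lech (1958), every complex polynomial ideal contains a polynomial whose zero set is, up to a constant factor, as far from each real point as the zero set of the ideal. Applied to $-i\mathcal V$, it gives $P$ vanishing on $\mathcal V$ with $\operatorname{dist}(i\xi,\{P=0\})\to\infty$. □

**Note on thinness.** Regular pairs need not be thin, and "interior" cannot be dropped from Theorem 2.2. Take Laplace noise in the plane, with $V=S$ uniform on the unit circle. Let $A$ be a product of two Cantor sets of positive measure, placed outside the closed unit disc.

If $f$ is null and supported on $A$, then $u=f*\rho$ is continuous, solves $(1-\Delta)u=f$, and vanishes on the circle. It vanishes on the disc by the maximum principle, on the connected set $A^c$ by analyticity, and everywhere by continuity. So $f=0$. Consequently no indicator has both the same conditional mean as $\frac12\mathbf 1_A$ and the same integral over $A^c$.

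### 4.2. Fully Continuous Case: Smooth Regressors

The predictors of Corollary 3.1 take finitely many values. In the Gaussian family, their jumps can be removed without giving up exactness.

**Theorem 4.3.** *In case (ii) of Theorem 4.1, with predictions in $[0,1]$, the predictor $h$ of Corollary 3.1 can be taken in $C^\infty(\mathbb R^d)$. In particular, smooth and exactly fair regressors approach the best risk of exactly fair randomized regressors.*

The proof is in the Appendix. It gives no global bound on the derivatives of $h$.

### 4.3. When Randomization Is Needed

For $b\ge0$, let $\gamma_b(z)=(b+z,e^{-1/z})$ with $0<z<1$. A real-analytic function $F$ on $\mathbb R^2$ that vanishes on this curve is identically zero. Otherwise, near $(b,0)$ we could write $F=x_2^jG$ with $G(\cdot,0)\not\equiv0$. Then $G(\gamma_b(z))$ would be asymptotic to a nonzero multiple of a power of $z$ as $z\to0$, a contradiction.

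**Theorem 4.4.** *For every $\delta>0$ there is a model with $Z$ uniform on $(0,1)$, a binary target, a bounded signal on two smooth arcs in $\mathbb R^2$, and standard Gaussian noise, in which:*

*(i) some randomized classifier is independent of $Z$ and has error below $\delta$;*

*(ii) every deterministic classifier independent of $Z$ is almost surely constant and has error above $1/2-\delta$;*

*(iii) for every $\varepsilon>0$, some deterministic classifier has $\mathrm{HGR}\le\varepsilon$ and error below $\delta$.*

*Proof.* Fix $a,b>0$. Let $Y\in\{\pm1\}$ with $\mathbb P(Y=y\mid Z=z)\propto e^{ya(b+z)}$, and let $S=Y\gamma_b(Z)$. The density of $X$ given $Z=z$ is proportional to
$$\varphi(x)\cosh\big(\gamma_b(z)\cdot(x+ae_1)\big).$$
So a bounded $f$ is null exactly when the entire function $\theta\mapsto\int f(x)\varphi(x)\cosh(\theta\cdot(x+ae_1))\,dx$ vanishes on the curve, and hence everywhere. By uniqueness of the Laplace transform, this means that $f\varphi$ is odd under the reflection $x\mapsto x'=-x-2ae_1$. Put $\varrho(x)=\varphi(x')/\varphi(x)=e^{-2a(x_1+a)}$.

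(i) Predict $+1$ with probability
$$q(x)=\tfrac12+\tfrac12\operatorname{sign}(x_1+a)\min(1,\varrho(x)).$$
Then $(q-\frac12)\varphi$ is odd, so the rule is fair. As $a\to0$, its error tends to that of $\operatorname{sign}(X_1)$, which is at most $\mathbb P(N_1>b)$. Take $b$ large and then $a$ small.

(ii) If $\mathbf 1_A-t$ is null with $0<t<1$, oddness forces $\varrho(x)\in\{t/(1-t),(1-t)/t\}$ for almost every $x$. This is false. So fair deterministic classifiers are constant, and their error tends to $1/2$ as $a\to0$.

(iii) Take indicators $h_n$ converging to $q$ weakly-* in $L^\infty(\mathbb R^2)$. Their errors converge to that of $q$. Also $\mathbf E[h_n(X)\mid Z=z]\to1/2$ for every $z$, so $\mathrm{HGR}^2\le\chi^2\to0$ by dominated convergence. □

The deterministic Pareto front of this model jumps by almost $1/2$ at $\varepsilon=0$. With the same signal and Laplace noise, Theorem 4.1 and Corollary 3.1 show that determinism costs nothing.

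The restriction $\alpha<1$ in Theorem 4.1 is sharp.

**Proposition 4.5.** *Let $V=Z$ be uniform on $(0,1)$, let $S=\gamma_0(Z)$, and let $\hat\rho(\xi)=e^{-|\xi|^\alpha}$ with $1\le\alpha\le2$. Then the only null function is zero, so the conditions of Theorem 2.2 fail.*

*Proof.* Write $\rho$ as an $n$-fold convolution of rescaled copies of itself, and put one derivative on each factor. This gives $\|\partial^\beta\rho\|_{L^1(dx)}\le(Cn^{1/\alpha})^n\le(Cn)^n$ for $|\beta|=n$. Hence $f*\rho$ is real-analytic for bounded $f$. If $f$ is null, then $f*\rho$ vanishes on the curve, and so everywhere. As $\hat\rho$ has no zeros, Wiener's Tauberian theorem gives $f=0$. □

## 5. Conclusion

Rigid sets are the only obstruction to derandomizing interior classifiers while preserving their risks and their joint law with an arbitrary attribute. In their absence, restricting the problems of Mary et al. (2019) to deterministic predictors costs nothing, even at exact fairness. In regular models without ties, the $\chi^2$ penalty for demographic parity leads to a unique deterministic fair classifier.

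Two questions remain open. We do not know whether rigid sets are absent, under Gaussian noise, for every signal confined to an algebraic hypersurface. We also give no finite-sample guarantee and no rate for the convergence in Theorem 3.3(iii).

## A. Proof of Theorem 4.3

We replace the random draw by a rapidly turning phase. Formula (5) moves the error made on each annulus to a more distant annulus, so that no error remains in the limit.

**Reduction.** Round $\hat Y$ to a fine grid $y_1,\dots,y_M$, obtaining a rule $(q_i)$. Let $\mathbb T=\mathbb R/\mathbb Z$. Choose a smooth $\psi:\mathbb T\to[0,1]$ equal to $y_i$ on an arc $I_i$. For small $\eta>0$, choose smooth probability densities $\pi_i\ge\eta$ on $\mathbb T$ giving mass at least $1-\eta$ to $I_i$. Put $q(x,u)=\sum_iq_i(x)\pi_i(u)$.

If $U$ is drawn from $q(X,\cdot)$, then $\psi(U)$ can be realized as a garbling of $\hat Y$. We may assume its risk is at most $\mathcal L(\hat Y)+\delta/2$. Write $\varphi_s=\varphi(\cdot-s)$. It suffices to find a smooth $\Phi:\mathbb R^d\to\mathbb R$ with two properties:

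1. For every real zero $s$ of $P$, the variable $\Phi(s+N)\bmod1$ has density $\int q(x,u)\varphi_s(x)\,dx$.
2. The risks of $\psi(\Phi(X))$ and $\psi(U)$ differ by at most $\delta/2$.

Since $N$ is independent of $(S,V)$, the predictor $h=\psi\circ\Phi$ then proves the theorem.

**Preparations.** Let $(\chi_j)_{j\ge0}$ be a smooth partition of unity, with $\chi_j$ supported in the interior of $K_j=\{j-1\le|x|\le j+1\}$. Let $H^j=H_{j+2}$ be the kernel in (5). It vanishes unless $j+3\le|y|\le j+4$. Fix $\zeta\in(0,\eta/2]$. Choose positive $\varepsilon_j\le\zeta2^{-j}$ such that
$$\varepsilon_j\,\|\partial_y^\beta H^j(\cdot,y)\|_{C^1(K_j)}\le\zeta2^{-j-1}\qquad\text{for all }y\text{ and }|\beta|\le2 . \tag{6}$$
By mollification and a partition of unity, choose a smooth rule $(\tilde q_i)$ such that $\sum_i\|\pi_i\|_\infty\int\chi_j|\tilde q_i-q_i|\,dx\le\varepsilon_j/2$ for all $j$. Put $\tilde q(x,u)=\sum_i\tilde q_i(x)\pi_i(u)$.

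Call a smooth function $r$ on $\mathbb R^d\times\mathbb T$ *admissible* if $\int r(x,u)\,du=0$ and $|\partial_x^\beta r|\le\zeta$ for $|\beta|\le2$. Then $Q=\tilde q+r$ is a positive probability density in $u$. Its primitive $G(x,u)=\int_0^uQ(x,v)\,dv$ is an increasing diffeomorphism of $\mathbb R$ in $u$, with $G(x,u+1)=G(x,u)+1$.

Given a smooth $\omega:\mathbb R^d\to(0,1]$, define the smooth function $\Phi$ by
$$G(x,\Phi(x))=\Phi_0(x):=\int_0^{x_1}\frac{dt}{\omega(t,x_2,\dots,x_d)} .$$
The value $\Phi(x)$ depends on $r$ only through $r(x,\cdot)$.

**Claim.** *One can choose $\omega$, independently of the admissible $r$, so that the following holds. For each $j$ and each function $a$ smooth near $K_j$, the image of $\chi_ja\,dx$ under $\Phi\bmod1$ has a smooth density $D_j[a]$, and*
$$\Big|D_j[a](u)-\int\chi_j(x)\,a(x)\,(q+r)(x,u)\,dx\Big|\le\varepsilon_j\|a\|_{C^1(K_j)}\qquad\text{for all }u. \tag{7}$$

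To prove this, note that $Q$, $\partial_1Q$, $\partial_1G$ and $\partial_1^2G$ are bounded on $K_j\times\mathbb R$, uniformly in $r$. Require $|\omega\,\partial_1G|\le1/2$. Then $Q\,\partial_1\Phi=1/\omega-\partial_1G>0$. So $\Phi$ is a submersion, and $D_j[a]$ is smooth, also jointly in any smooth parameter of $a$.

Fix $u$ and $x_2,\dots,x_d$. The function $\Psi(x_1)=\Phi_0(x)-G(x,u)$ is increasing. We have $\Phi(x)\equiv u\pmod 1$ exactly when $\Psi(x_1)\in\mathbb Z$, and at such points $1/\partial_1\Phi=Q/\Psi'$. This line therefore contributes $\sum_{\Psi(x_1)\in\mathbb Z}B(x_1)$ to $D_j[a](u)$, where $B=\chi_jaQ/\Psi'$.

This sum is a Riemann sum of mesh one for $\int B\,d\Psi=\int\chi_jaQ\,dx_1$, so its error is at most $\int|B'|\,dx_1$. Since $1/\Psi'=\omega/(1-\omega\,\partial_1G)$, integration over the other coordinates bounds the total error by
$$C_j\,\|a\|_{C^1(K_j)}\sup_{K_j}\big(\omega+|\partial_1\omega|\big),$$
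where $C_j$ does not depend on $r$ or $\omega$. Take $\omega=\sum_jt_j\chi_j$ with the $t_j>0$ small enough that this is at most $\frac12\varepsilon_j\|a\|_{C^1(K_j)}$ for every $j$. Each $t_j$ is subject to only finitely many requirements. Replacing $\tilde q$ by $q$ costs at most the same amount, which proves the claim.

**Moving the errors outward.** Define $r=\sum_jr_j$ by
$$r_j(y,u)=\int\chi_j(x)H^j(x,y)\,(q+r)(x,u)\,dx-D_j[H^j(\cdot,y)](u). \tag{8}$$
This is a recursion. The right side involves $r$ only on $K_j$, where $r_i$ vanishes for all $i\ge j$, so it can be computed using $\sum_{i<j}r_i$ in place of $r$.

Each $r_j$ is smooth and has integral zero in $u$. By (6) and (7), its $y$-derivatives of order at most two are bounded by $\zeta2^{-j-1}$. Hence all partial sums are admissible, and so is the locally finite sum $r$.

Integrate (8) against $\varphi_s(y)$ and use (5):
$$\int r_j(y,u)\,\varphi_s(y)\,dy=\int\chi_j\,\varphi_s\,(q+r)(x,u)\,dx-D_j[\varphi_s](u).$$
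Now sum over $j$, which is justified because $\sum_j\|r_j\|_\infty<\infty$ and $q$ is bounded. The terms in $r$ cancel, leaving $\sum_jD_j[\varphi_s](u)=\int q(x,u)\varphi_s(x)\,dx$. The left side is the density of $\Phi(s+N)\bmod1$. This proves property 1.

**The risk.** Let $\Lambda(x,u)=p(x)\,\mathbf E[\ell(\psi(u),Y)\mid X=x]$. The two risks in property 2 are $\int \Lambda(x,\Phi(x))\,dx$ and $\iint \Lambda q\,du\,dx$.

The function $\Lambda$ belongs to $L^1(\mathbb R^d;C(\mathbb T))$. Before choosing $\zeta$, approximate it within $\delta/8$ in this space by a finite sum $\sum_la_l(x)b_l(u)$, with $a_l\in C_c^\infty(\mathbb R^d)$ and $b_l\in C(\mathbb T)$. This changes each risk by at most $\delta/8$. For the finite sum, (7) and $|r|\le\zeta$ bound the difference between the two expressions by a fixed multiple of $\zeta$. Taking $\zeta$ small proves property 2. □
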